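# Freeze the Shape, Pay in Noise: Optimal Forecasting of Low-Rank Periodic Series with Ergodic Levels in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it cost a forecaster not to know the seasonal shape? We study cycles $y_i=SL_i+z_i\in\mathbb R^P$. The Level $L$ is a stationary ergodic process of fixed dimension and finite variance, the Shape $S$ is an independent random matrix of bounded norm, and the noise is white and Gaussian with known variance. The Level need not be Gaussian, Markov or mixing.

(a) **Freezing is optimal.** Forecasters that freeze a Shape estimate on blocks of cycles come arbitrarily close to the Bayes log score per cycle. This holds uniformly in $P$ and the Shape prior, and under sufficiently slow drift.

(b) **The price is explicit.** A variational formula gives the Bayes score over $n$ cycles up to $o(n)$, for every Shape prior. If the known-Level problem has a limit and the optimizer is unique, we also obtain the limiting predictive law and optimal squared error at every fixed horizon.

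(c) **Pre-training is asymptotically unnecessary.** For uniform or bounded ergodic Shapes, and all but countably many limits of $n/P$, one forecaster matches the Bayes one-step forecast without knowing either law.

(d) **The spectral threshold is only an upper bound.** For a uniform rank-1 Shape, we find the exact number of cycles per phase at which forecasting starts to beat pure noise. It lies strictly below the Baik–Ben Arous–Péché threshold for every autocorrelated Level, and the Level's spectrum does not determine it.

All results are statistical. We make no claim about running time.

## 1 Introduction

Fold a series into one column per cycle, estimate a Shape, freeze it, and forecast only its amplitude. How much can any other method gain over this design?

Honda (2026) builds the forecaster FLAIR this way and reports that eight refinements of its Shape estimate bring no significant gain. His rate comparison is against phase-by-phase regression and leaves other competitors open. As a heuristic for the failure of higher-rank variants, he invokes the Baik–Ben Arous–Péché (BBP) transition, below which a weak component is invisible to the SVD. The SVD ignores the order of the cycles, however, and forecasting depends on that order.

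We compare with the strongest competitor: the Bayes forecaster that knows the laws of both Shape and Level. No pre-trained model can beat it.

**Observation: an unknown Shape acts as extra noise.** Take rank one, a Shape uniform on the unit sphere, and $n\approx\alpha P$ cycles with $P$ large. Let $\psi(a)$ be the Kullback–Leibler divergence rate of the scalar series $\sqrt a\,L_i+z_i$ from white noise, and put

$$a^*=\operatorname*{arg\,max}_{0\le a<1}\Big\{\alpha\,\psi(a)+\tfrac12\big(a+\log(1-a)\big)\Big\}.\tag{1}$$

For every ergodic Level of finite variance and all but countably many $\alpha$, the Bayes forecast is asymptotically white noise in all directions but one. In that direction it is the optimal forecast of $\sqrt{a^*}L_i+z_i$.

**Contributions.** Within the model of Section 2, we prove:

(i) Frozen forecasters are near-optimal at any fixed rank, for any sufficiently slowly drifting Shape process (Theorem 1).

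(ii) For a constant Shape, the Bayes score obeys a formula valid for every prior (Theorem 2). Under a limit assumption and a uniqueness assumption, the formula determines the forecast itself (Theorem 3).

(iii) For uniform or bounded ergodic Shapes, the one-step optimum is attainable without knowing the laws, outside countably many aspect ratios (Theorem 4).

(iv) For a uniform rank-1 Shape there is a sharp threshold, which we compare with BBP (Theorem 5).

Formulas like (1) are known for the mutual information of spiked matrices under product priors and other priors with a concentration property (Section 6). Our proof works path by path and assumes no concentration of either factor.

## 2 Two Known-Factor Problems Carry the Answer

Cycle $i$ is

$$y_i=S_iL_i+z_i\in\mathbb R^P,\qquad i=1,2,\dots\tag{2}$$

- The Level $(L_i)_{i\in\mathbb Z}$ is stationary in $\mathbb R^r$, with $\lambda=\mathbb E|L_0|^2\in(0,\infty)$. Its law and $r\le P$ are fixed in all limits.
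- The Shapes $S_i\in\mathbb R^{P\times r}$ are random, with $|S_i|\le1$. The Shape is *constant* if $S_i=S$ for all $i$. Its law is then denoted $\pi$.
- The $z_i$ are i.i.d. standard normal. Shape, Level and noise are independent.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathcal K$ for the cone of positive semidefinite $r\times r$ matrices.

All densities are taken relative to the standard Gaussian measure $\gamma$. The *score* of a forecast density $q$ is $\log q(y)$, so forecasting pure noise scores zero. A forecaster's expected shortfall from the Bayes score is its expected Kullback–Leibler (KL) divergence from the Bayes forecast.

**Known Shape.** If $S$ is known and $S^\top S=a$, the data reduce to $x_j=a^{1/2}L_j+z_j\in\mathbb R^r$. For $a\in\mathcal K$, let $\ell_a$ be the density of $(x_1,\dots,x_w)$, and define

$$D_w(a)=\mathbb E\log\ell_a(x_1,\dots,x_w),\qquad \psi(a)=\lim_{w\to\infty}D_w(a)/w .$$

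**Known Level.** If the Levels are known and $\sum_iL_iL_i^\top=T$, the data reduce to $\xi_T=ST^{1/2}+W$, with $W$ a standard Gaussian matrix. Define

$$\varphi_S(T)=\mathbb E_W\log\int\exp\Big(\langle\xi_T,sT^{1/2}\rangle-\tfrac12|sT^{1/2}|^2\Big)\,\pi(ds).$$

This is a function of the realized Shape.

For a function $f$ on $\mathcal K$, its conjugate is $f^*(U)=\sup_{a\in\mathcal K}\{\frac12\langle U,a\rangle-f(a)\}$, for $U\in\mathcal K$.

## 3 Method: Estimate a Shape, Freeze It, Forecast Its Coordinates

For $m\in\mathbb R^{P\times r}$, let $q_m$ be the density of $(m\tilde L_j+z_j)_{j\le w}$, where $\tilde L$ is a fresh copy of the Level. Write $m=Oa^{1/2}$ with $a=m^\top m$ and $O^\top O=I$. Then

$$q_m(y_1,\dots,y_w)=\ell_a(O^\top y_1,\dots,O^\top y_w).\tag{3}$$

A *frozen forecaster with block length $w$* chooses $m$ at the start of each block of $w$ cycles, as a possibly randomized function of the past. Inside the block it uses the conditional laws of $q_m$. It therefore forecasts $r$ coordinates from their own recent history and treats the other $P-r$ as noise.

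**Theorem 1 (Frozen forecasters are near-optimal).** *Fix a stationary Level law of finite variance and $\varepsilon>0$. There are $w$, $n_0$ and $\delta_0>0$ with the following property. For every $P$ and every Shape process satisfying $\mathbb E|S_{i+1}-S_i|^2\le\delta_0$ for all $i$, some frozen forecaster with block length $w$ has expected total score within $\varepsilon n$ of the Bayes forecaster over the first $n$ cycles, for all $n\ge n_0$.*

*Proof sketch.* A bounded amount of side information makes the posterior covariance of the Shape small in every direction. One block of data then cannot distinguish the Shape from its posterior mean. Bounded information has negligible value over many blocks, so it can be replaced by a simulation from the posterior. See Appendices B and C. ∎

**Scope.** The constants depend only on $\varepsilon$ and the Level law. The choice of $m$ uses both laws. The theorem supports the Level-times-frozen-Shape design. It says nothing about FLAIR's particular two-cycle average.

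## 4 What the Unknown Shape Costs

From here on, the Shape is constant and the Level is ergodic.

### 4.1 One Formula for Every Prior

Let $\Lambda_n$ be the log density of $(y_1,\dots,y_n)$. It is the realized total score of the Bayes forecaster.

**Theorem 2 (Total score, with no condition on the prior).** *For every stationary ergodic Level of finite variance,*

$$\lim_{n\to\infty}\ \sup_{P,\,\pi}\ \frac1n\,\mathbb E\Big|\Lambda_n-\sup_{U\in\mathcal K}\big\{\varphi_S(nU)-n\psi^*(U)\big\}\Big|=0,$$

*where the outer supremum is over all $P\ge r$ and all laws $\pi$ on $\{|S|\le1\}$.*

*Proof sketch.* Add the side observation $\xi_T$. Let $m$ be the posterior mean of $S$ and $a=m^\top m$. Extra cycles raise the log likelihood at rate $\psi(a)$, and extra side information raises it at rate $a/2$. The matrix $a$ is almost monotone in the available information along each sample path. These facts force every subsequential limit of the log likelihood to be the Hopf–Lax solution of a Hamilton–Jacobi equation. See Appendix D. ∎

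### 4.2 The Formula Determines the Next Forecast

Consider a sequence of Shape priors indexed by a scale $N\to\infty$.

**Assumption A.** For each $T\in\mathcal K$, $\varphi_S(NT)/N$ converges in probability to a constant $\varphi(T)$.

This assumption concerns only the known-Level problem. Appendix G checks it in three cases.

1. **Uniform Shape.** Here $r=1$, $N=P$, and $S$ is uniform on the unit sphere. Then $\varphi^*(a)=-\frac12(a+\log(1-a))$ for $a<1$.
2. **Ergodic Shape.** Here $N=P$, and the rows of $\sqrt P\,S$ are $P$ consecutive values of a stationary ergodic process in the unit ball of $\mathbb R^r$. Then $\varphi$ is the function $\psi$ of that process. This allows correlated, sparse and piecewise constant profiles.
3. **A library.** Here $r=1$ and $S$ is uniform on $\lceil e^N\rceil$ orthonormal templates. Then $\varphi(t)=(t/2-1)_+$, which is not differentiable.

Define

$$F(\alpha)=\max_{a\in\mathcal K}\{\alpha\psi(a)-\varphi^*(a)\}.\tag{4}$$

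**Theorem 3 (The optimal forecast).** *Let the Level be stationary and ergodic with finite variance, let Assumption A hold, and let $n/N\to\alpha\in(0,\infty)$. Suppose (4) has a unique maximizer $a^*$. For $r=1$ this holds for all but countably many $\alpha$. Fix a horizon $h\ge1$.*

*(a) The expected Bayes score for cycle $n+1$ tends to $\psi(a^*)$.*

*(b) There is a randomized statistic $\hat m$ of $y_{\le n}$, with $\hat m^\top\hat m\to a^*$ in probability, that has the following property. Use $q_{\hat m}$ to forecast cycles $n+w+1,\dots,n+w+h$ from cycles $n+1,\dots,n+w$. The expected total variation distance from the Bayes forecast given $y_{\le n+w}$ tends to zero as $N\to\infty$ and then $w\to\infty$.*

*(c) With $\hat L_h=\mathbb E\big[L_h\,\big|\,(a^*)^{1/2}L_j+z_j,\ j\le0\big]$,*

$$\mathbb E|y_{n+h}|^2-\inf_f\mathbb E|y_{n+h}-f(y_{\le n})|^2\ \longrightarrow\ \mathbb E\big[\hat L_h^\top a^*\hat L_h\big].\tag{5}$$

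*Proof sketch.* By stationarity, the expected total score is convex in $n$, so its increments converge to $F'(\alpha)=\psi(a^*)$. A frozen forecaster approaches the same score. Since a score gap is a KL divergence, the two predictive laws merge. See Appendix E. ∎

For a unit-norm Shape of rank one, (5) charges for the unknown Shape twice. The Level is forecast as if the noise variance were $1/a^*$, and the resulting gain is then multiplied by $a^*$.

### 4.3 Neither Law Needs to Be Known

**Theorem 4 (No pre-training).** *For each $r$ there is a forecaster, using only the observed cycles, with the following property. For every stationary ergodic Level of finite variance, every Shape law in case 1 or case 2 above, and all but countably many $\alpha>0$, its expected KL divergence from the Bayes forecast of $y_{n+1}$ tends to zero when $P\to\infty$ and $n/P\to\alpha$.*

*Proof sketch.* A mixture of quantized block models loses $o(P)$ in total score. Averaging over look-back lengths converts this into a guarantee at the single time $n$. See Appendix F. ∎

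**Scope.** The exceptional set and the speed of convergence depend on the two laws. Pre-training can still help on short series, and it can still save computation.

## 5 When Shape Learning Fails

Take a uniform rank-1 Shape. The top singular vector of the folded matrix is asymptotically correlated with $S$ exactly when $\alpha>\alpha_{\rm BBP}=1/\lambda^2$ (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). The threshold for forecasting is

$$\alpha_c=\inf_{0<a<1}\frac{-a-\log(1-a)}{2\psi(a)} .$$

**Theorem 5 (The sharp threshold).** *Let $r=1$, let the Shape be uniform, let the Level be stationary and ergodic with finite variance, and let $n/P\to\alpha\in(0,\infty)$.*

*(a) If $\alpha<\alpha_c$, the expected one-step Bayes score and the gain (5) tend to zero. If $\alpha>\alpha_c$, that score stays bounded away from zero.*

*(b) With $\rho_k=\mathbb E L_0L_k$, we have $\alpha_c\le1/\sum_{k\in\mathbb Z}\rho_k^2$, with equality for centered Gaussian Levels. Hence $\alpha_c\le\alpha_{\rm BBP}$, strictly if $\rho_k\ne0$ for some $k\ne0$.*

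*(c) If the Level has Kolmogorov–Sinai entropy $H\le\lambda/8$, then $\alpha_c\le8H\,\alpha_{\rm BBP}$.*

*(d) For every $\lambda$, there are two Levels with the same flat spectrum, both with positive one-step gain when the Shape is known, such that $\alpha_c=0$ for one and $\alpha_c=\alpha_{\rm BBP}$ for the other.*

The proof is in Appendix G.

If $\rho_k\neq0$ for some $k\ge h$, the gain (5) is positive whenever $a^*>0$. Every linearly predictable component can therefore be exploited in a range where the SVD cannot see it. A subcritical singular value is not by itself a reason to discard a component.

## 6 Related Work

The model and the question come from Honda (2026). Onatski (2012) describes principal components for weak factors. Li et al. (2017) and Lyu and Yuan (2025) show that particular spectral methods benefit from serial correlation. Cakiroglu et al. (2026) stress that a spectrum does not determine forecastability. Our results concern the optimum over all forecasters, with a general ergodic factor and an unknown loading.

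Variational formulas for the mutual information of spiked models were proved for product priors by Lelarge and Miolane (2019), Miolane (2017) and Barbier et al. (2017). Aubin et al. (2019) treat a class of generative priors. The Hamilton–Jacobi viewpoint is due to Mourrat (2021).

The closest result is that of Chen, Mourrat and Xia (2022). They treat more general tensor interactions and allow dependent priors, assuming that the free energy concentrates and that its initial limit is continuously differentiable. The form of (4) comes from this literature. For model (2), Theorem 2 removes both hypotheses, and Theorem 3 passes from an extensive quantity to the predictive law at one time.

Gaussian side information as a way to shrink posterior covariance comes from Eldan (2020) and El Alaoui and Montanari (2022). Theorem 4 uses the universal-coding approach to prediction of Ryabko (1988) and the progressive mixtures of Yang and Barron (1999). Zhong et al. (2022) learn i.i.d. priors inside PCA by message passing.

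## 7 Conclusion

In the Gaussian-noise model (2), freezing a well-chosen Shape loses arbitrarily little. For a constant Shape, under the conditions of Theorem 3, the whole price of not knowing it is one $r\times r$ matrix $a^*$, computed from two known-factor problems. Polynomial-time attainability, rates of convergence and non-Gaussian noise remain open.

## Appendix A. Standard Tools

**(T1) Divergences.** Let $Z$ be standard normal and independent of $(A,\mathcal F)$. The conditional density $p$ of $A+Z$ given $\mathcal F$ satisfies $0\le\mathbb E\log p\le\frac12\mathbb E|A|^2$. For data with density $p$ and any other density $q$, we have $\mathbb E|\log(p/q)|\le\mathbb E\log(p/q)+2$.

**(T2) Monotone scores.** For a stationary sequence, possibly with time-independent side information, the expected one-step Bayes score is nondecreasing in the length of the past. Indeed, forgetting the oldest observation cannot improve it. In particular $D_{w+1}-D_w\uparrow\psi$.

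**(T3) Matrix signal-to-noise ratios.** Independent Gaussian observations with ratios $M$ and $M'$ are equivalent to one with ratio $M+M'$. The information $I(X;M^{1/2}X+Z)$ is concave in $M\succeq0$ (Reeves et al., 2018), and the divergence of $M^{1/2}X+Z$ from $\gamma$ is $\frac12\mathbb EX^\top MX-I$.

Hence $\psi$ and $\mathbb E\varphi_S$ are convex and nondecreasing. By (T1) they are Lipschitz in operator norm, with constants $\lambda/2$ and $1/2$. Any such function satisfies $f^{**}=f$ on $\mathcal K$, because its subgradients at interior points lie in $\mathcal K$. Also $\psi^*\ge0$, $\psi^*(0)=0$, and

$$\mathcal U:=\{\psi^*<\infty\}\subset\{0\preceq U\preceq\lambda I\}.$$

**(T4) Ergodic theorem for densities** (Moy, 1961; Barron, 1985). If a stationary ergodic process has finite divergence rate from an i.i.d. law, its log density over $w$ steps, divided by $w$, converges to that rate in $L^1$. This applies to $a^{1/2}L_j+z_j$ for each fixed $a$ when $L$ is ergodic.

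**(T5) Filtering** (Liptser and Shiryaev, 2001, Chapters 7–8). Let $\xi'_u=uSB^{1/2}+W_u$, where $B\in\mathcal K$ and $W$ is a Brownian motion independent of $(S,\mathcal F)$. Let $m_u$ and $C_u$ be the mean and covariance of $S$ given $(\mathcal F,\xi'_{\le u})$. The conditional log likelihood ratio of $\xi'_{\le1}$ given $\mathcal F$ is

$$\tfrac12\int_0^1\langle m_uB,m_u\rangle\,du+M=\int_0^1\Big(\langle m_uB,S\rangle-\tfrac12\langle m_uB,m_u\rangle\Big)du+M',\tag{6}$$

where the stochastic integrals satisfy $\mathbb EM^2,\ \mathbb EM'^2\le\|B\|$. For $B=I$ we have $\frac d{du}\mathbb E|m_u|^2=\mathbb E|C_u|^2$, so

$$\int_0^\infty\mathbb E\|C_u\|^2\,du\le1.\tag{7}$$

## Appendix B. One Block of Cycles

Let $\xi$ be side information such that the pair (Shape process, $\xi$) is independent of the Level and the noise. Put $\mathcal F=\sigma(y_{\le i},\xi)$ and $\mathbf y=(y_{i+1},\dots,y_{i+w})$. Let $p$ be the density of $\mathbf y$ given $\mathcal F$. For an $\mathcal F$-measurable $m$ with $|m|\le1$, put

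$$\delta=\max_{1\le j\le w}\mathbb E\big\|\mathbb E[(S_{i+j}-m)\otimes(S_{i+j}-m)\mid\mathcal F]\big\| .$$

**Lemma 1.** *There are numbers $\varepsilon_w\to0$ and bounded nondecreasing functions $\omega_w$ with $\omega_w(0+)=0$, depending only on the Level law, such that:*

*(a) $\mathbb E|\log p(\mathbf y)-\log q_m(\mathbf y)|\le w\varepsilon_w+\omega_w(\delta)$;*

*(b) if the Level is ergodic, $\mathbb E|\log q_m(\mathbf y)-w\psi(m^\top m)|\le w\varepsilon_w+\omega_w(\delta)$.*

*Proof.* Write $\mathbf L$ for the block of Levels and $e_A(\mathbf y)=\exp(\langle A,\mathbf y\rangle-|A|^2/2)$.

**Step 1: the past says little about a long block of Levels.** Let $X_j=\sqrt2L_j+\zeta_j$ with $\zeta_j$ standard normal. We may realize the data as

$$y_j=S_jX_j/\sqrt2+(I-S_jS_j^\top/2)^{1/2}z_j' ,$$

with fresh standard normal $z'_j$. By (T2),

$$I(X_{i+1..i+w};X_{1..i})=D_{i+w}(2I)-D_i(2I)-D_w(2I)\le\kappa_w,$$

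where $\kappa_w=w\psi(2I)-D_w(2I)=o(w)$.

Let $p'$ be the density of $\mathbf y$ given $\mathcal F$ when $\mathbf L$ is replaced by an independent copy. Condition first on the Shape process, $\xi$, $X_{1..i}$ and $z'_{1..i}$, and apply data processing. Then average down to $\mathcal F$ using joint convexity of KL. This gives

$$\mathbb E\log(p/p')\le\kappa_w,\qquad \mathbb E|\log(p/p')|\le\kappa_w+2.\tag{8}$$

**Step 2: replace the Shape by $m$.** Fix a value $l$ of the independent Level block. Let $A=(S_{i+j}l_j)_j$ and $A^\circ=(ml_j)_j$, and let $A'$ be a conditionally independent copy of $A$ given $\mathcal F$. Then

$$\big\|\mathbb E[e_A\mid\mathcal F]-e_{A^\circ}\big\|^2_{L^2(\gamma)}=\mathbb E\big[e^{\langle A,A'\rangle}-2e^{\langle A,A^\circ\rangle}+e^{|A^\circ|^2}\,\big|\,\mathcal F\big].$$

All exponents are at most $|l|^2$. Both $\mathbb E|\langle A,A'-A^\circ\rangle|$ and $\mathbb E|\langle A^\circ,A-A^\circ\rangle|$ are at most $|l|^2\sqrt\delta$. The display therefore has mean at most $2|l|^2e^{|l|^2}\sqrt\delta$.

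By bounded convergence in $l$, the expected total variation between $p'$ and $q_m$ tends to zero with $\delta$. So $\log(p'/q_m)\to0$ in probability when the block is drawn from $p'$. The same holds under the true law, because (8) gives $\mathbb P(E)\le(\kappa_w+\log2)/\log(1/\mathbb P'(E))$ for every event $E$.

It remains to check uniform integrability. For $a\preceq I$, completing the square and Jensen's inequality give $|\log\ell_a(x)|\le|x|^2/2+w\lambda$. By (3),

$$|\log q_m(\mathbf y)|\le|\mathbf L|^2+|\mathbf z|^2+w\lambda,\tag{9}$$

where $\mathbf z=(O^\top z_{i+j})_j$ is standard normal in $\mathbb R^{rw}$.

For $p'$, let $A$ now denote the true signal block, so $|A|\le|\mathbf L|$. Since $\mathbb E[p'(\mathbf y)/e_A(\mathbf y)]=1$, the variable $\log p'(\mathbf y)$ exceeds $\log e_A(\mathbf y)$ by an amount with an exponential tail. Jensen's inequality gives $\log p'(\mathbf y)\ge\langle\bar A,\mathbf y\rangle-w\lambda/2$, with $\bar A$ being $\mathcal F$-measurable and $|\bar A|^2\le w\lambda$.

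These bounds are uniformly integrable over all $P$, $i$ and Shape laws. Together with (8), they prove (a).

**Step 3: reduce to the known-Shape channel.** Let $a=m^\top m$. We have $\mathbb E|O^\top S_{i+j}-a^{1/2}|^2\le r^2\delta$, and $\log\ell_a(x)$ is jointly continuous in $(a,x)$. By (9), $\log q_m(\mathbf y)$ differs from $\log\ell_a(x)$, where $x=a^{1/2}\mathbf L+\mathbf z$, by an amount that vanishes in $L^1$ uniformly as $\delta\to0$.

**Step 4: allow $a$ to be random.** The matrix $a$ may depend on $\mathbf L$, so (T4) does not apply directly. Fix $\eta\in(0,1)$. Choose a finite set of positive definite matrices that contains, for each $0\preceq a\preceq I$, some $b=b(a)$ with $0\preceq b-a\preceq\eta I$.

Add an observation $x'=(b-a)^{1/2}\mathbf L+\mathbf z'$. Under the unconditional Level law, the pair $(x,x')$ has density $\ell_b(x'')$. Here $x''=b^{1/2}\mathbf L+\mathbf z''$, with $\mathbf z''$ standard normal and independent of $(a,\mathbf L)$. Summing (T4) over the finite set gives

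$$\mathbb E|\log\ell_b(x'')-w\psi(b)|=o(w).$$

The ratio $g=\ell_b(x'')/\ell_a(x)$ is a probability density in $x'$. Let $g_0$ be the true density of $x'$ given $(x,\mathcal F)$. By (T1), $\mathbb E\log g_0\le\eta\lambda w/2$. Since $b\preceq2I$, the chain rule and data processing give $\mathbb E\log(g_0/g)\le I(X_{i+1..i+w};\mathcal F)\le\kappa_w$. Hence

$$\mathbb E|\log g|\le\eta\lambda w/2+\kappa_w+4 .$$

Also $|\psi(b)-\psi(a)|\le\eta\lambda/2$. Letting $w\to\infty$ and then $\eta\to0$ proves (b). ∎

## Appendix C. Proof of Theorem 1

Choose $w$ with $\varepsilon_w\le\varepsilon$. Choose $\theta>0$ so that $\omega_w(\theta)\le\varepsilon$, and so that two laws of $(m,\mathbf y)$ that obey (9) and are within KL divergence $\theta$ give values of $\mathbb E\log q_m(\mathbf y)$ within $\varepsilon$. Pinsker's inequality and uniform integrability make this possible.

Divide time into epochs of $K$ blocks. In one epoch, let $S$ be the first Shape and put $\xi=\sqrt s\,S+W$. Let $m_k$ and $C_k$ be the mean and covariance of $S$ given $\xi$ and all cycles before block $k$. By (7), for any $s_0$ there is $s\le s_0$ with

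$$K^{-1}\sum_k\mathbb E\|C_k\|\le s_0^{-1/2}.$$

The parameter of Lemma 1 for block $k$ satisfies $\delta_k\le2\mathbb E\|C_k\|+2(Kw)^2\delta_0$.

Let $I_k$ be the mutual information between $\xi$ and block $k$, given all earlier cycles. The chain rule gives $\sum_kI_k\le I(\xi;S)\le s_0/2$.

Choose $s_0$ large, then $K$ large, then $\delta_0$ small. By Markov's inequality, all but an $\varepsilon$ fraction of the blocks then have $\delta_k\le\theta$ and $I_k\le\theta$.

In such a block, draw $\tilde\xi$ from the conditional law of $\xi$ given the earlier cycles, and freeze the matrix $m_k$ computed from $\tilde\xi$. Replacing $\xi$ by $\tilde\xi$ changes its joint law with the data by KL divergence $I_k$. By Lemma 1(a), the expected score is within $w\varepsilon+2\varepsilon$ of the Bayes score with $\xi$. That score is at least the Bayes score without $\xi$.

In the other blocks use $m=0$, which loses at most $w\lambda/2$ by (T1).

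The loss over complete epochs is thus at most $(3+\lambda/2)\varepsilon$ per cycle. The total loss is nondecreasing in $n$, so for $n\ge n_0=Kw$, rounding up to a complete epoch at most doubles the bound. Rescale $\varepsilon$. ∎

## Appendix D. Proof of Theorem 2

Let $\Lambda(i,T)$ be the log density of $(y_{\le i},\xi_T)$. Let $\bar\Lambda(i,T)$ be its average over the noise $W$ in $\xi_T$ only. Thus $\bar\Lambda(n,0)=\Lambda_n$ and $\bar\Lambda(0,T)=\varphi_S(T)$.

Let $m_{i,T}$ and $C_{i,T}$ be the posterior mean and covariance of $S$. Put $a_{i,T}=m_{i,T}^\top m_{i,T}$ and $\delta_{i,T}=\mathbb E\|C_{i,T}\|$.

The gradient of $\Lambda$ in $W$ is $mT^{1/2}$, so the Gaussian Poincaré inequality gives

$$\mathbb E|\Lambda(i,T)-\bar\Lambda(i,T)|\le\|T\|^{1/2}.\tag{10}$$

By Gaussian integration by parts, the derivative of $\bar\Lambda(i,\cdot)$ in direction $B$ is $\mathbb E_W[\langle mB,S\rangle-\frac12\langle mB,m\rangle]$. So $\bar\Lambda(i,\cdot)$ is $\frac32$-Lipschitz for every realization. By (T1), each one-cycle increment of $\Lambda$ or $\bar\Lambda$ has $L^1$ norm at most $\lambda/2+2$.

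**Lemma 2 (Pathwise slopes).** *Let $B\in\mathcal K$ and $e=\|B\|\sqrt{\delta_{i,T}}+3\|T+B\|^{1/2}$. For $j\ge i$,*

$$\mathbb E\Big(\tfrac12\langle B,a_{i,T}\rangle-\big[\bar\Lambda(j,T+B)-\bar\Lambda(j,T)\big]\Big)_+\le e .$$

*For $j\le i$ and $B\preceq T$,*

$$\mathbb E\Big(\big[\bar\Lambda(j,T)-\bar\Lambda(j,T-B)\big]-\tfrac12\langle B,a_{i,T}\rangle\Big)_+\le e .$$

*Proof.* Write $m=m_{i,T}$, so that $\langle B,a_{i,T}\rangle=\langle mB,m\rangle$.

For the first bound, apply (T5) with $\mathcal F=\sigma(y_{\le j},\xi_T)$. By convexity,

$$\tfrac12\langle m_uB,m_u\rangle\ge\tfrac12\langle mB,m\rangle+\langle mB,m_u-m\rangle .$$

The last term is a conditional expectation of $\langle mB,S-m\rangle$, so its $L^1$ norm is at most $\|B\|\sqrt{\delta_{i,T}}$. Use the first form of (6), then (10).

For the second bound, realize $\xi_T$ as the sufficient statistic of $(\xi_{T-B},\xi'_{\le1})$, and take $\mathcal F=\sigma(y_{\le j},\xi_{T-B})$. Then

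$$\langle m_uB,S\rangle-\tfrac12\langle m_uB,m_u\rangle\le\tfrac12\langle mB,m\rangle+\langle m_uB,S-m\rangle .$$

Now $m_u$ is a function of $(y_{\le i},\xi_{T-B},\xi'_{\le 1})$, given which $S$ has mean $m$ and covariance $C_{i,T}$. So the last term obeys the same bound. Use the second form of (6), then (10). ∎

Take any sequence of periods and priors indexed by $N$, and set

$$G_N(\alpha,T)=\frac{\bar\Lambda(\lfloor\alpha N\rfloor,NT)}N,\qquad V_N(\alpha,T)=\sup_{U\in\mathcal U}\{G_N(0,T+\alpha U)-\alpha\psi^*(U)\}.$$

We prove that

$$G_N(\alpha,T)-V_N(\alpha,T)\to0\ \text{ in }L^1,\qquad\text{for all }\alpha\ge0,\ T\in\mathcal K.\tag{11}$$

Theorem 2 is the case $\alpha=1$, $T=0$. By the increment bounds it suffices to treat rational $\alpha$, and we may pass to subsequences freely.

**Step 1: increments in time.** Call $T$ *good* if $N^{-1}\sum_{i\le AN}\delta_{i,NT}^2\to0$ for every integer $A$. By (7) and Fubini's theorem, the integral of this average over any bounded set of $T$ is $O(1/N)$. Along a subsequence, therefore, almost every $T$ is good.

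Fix a good $T$ and $\alpha<\alpha'$. Sum both parts of Lemma 1 over $\lfloor\alpha N\rfloor\le i<\lfloor\alpha'N\rfloor$, and divide by $wN$. The terms $\Lambda(i+w,NT)-\Lambda(i,NT)$ telescope, up to an $L^1$ error of $O(w/N)$ after division. Let $N\to\infty$ and then $w\to\infty$, and use (10). We get

$$G_N(\alpha',T)-G_N(\alpha,T)-\frac1N\sum_i\psi(a_{i,NT})\to0\quad\text{in }L^1.\tag{12}$$

**Step 2: a random limit.** Along a further subsequence, $(G_N(\alpha,\cdot))_{\alpha\in\mathbb Q_+}$ converges in law, locally uniformly in $T$, to some $G$. By (12) and the bound $0\le\psi(a_{i,NT})\le\lambda/2$, the limit extends almost surely to a Lipschitz function on $\mathbb R_+\times\mathcal K$.

Insert $\psi(a)=\sup_{U\in\mathcal U}\{\frac12\langle U,a\rangle-\psi^*(U)\}$ into (12). Apply Lemma 2 with $B=\eta NU$, taking $j=\lfloor\alpha'N\rfloor$ in the first bound and $j=\lfloor\alpha N\rfloor$ in the second. After division by $\eta N$, the errors tend to zero on average over $i$. Both compared quantities are Lipschitz in $U$, so a finite net makes this uniform over $\mathcal U$. Almost surely,

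$$\frac{G(\alpha',T)-G(\alpha,T)}{\alpha'-\alpha}\le\sup_{U\in\mathcal U}\Big\{\frac{G(\alpha',T+\eta U)-G(\alpha',T)}\eta-\psi^*(U)\Big\},\tag{13}$$

$$\frac{G(\alpha',T)-G(\alpha,T)}{\alpha'-\alpha}\ge\sup_{U\in\mathcal U}\Big\{\frac{G(\alpha,T)-G(\alpha,T-\eta U)}\eta-\psi^*(U)\Big\}.\tag{14}$$

These hold first on a countable dense set of parameters. By continuity, (13) holds for all $\alpha<\alpha'$, $\eta>0$ and $T\in\mathcal K$, and (14) holds whenever also $T\succeq\eta\lambda I$.

The rest of the argument is deterministic. Let

$$V(\alpha,T)=\sup_{U\in\mathcal U}\{G(0,T+\alpha U)-\alpha\psi^*(U)\}.$$

**Step 3: $G\ge V$.** At interior points of differentiability, (14) gives $\partial_\alpha G-\langle U,\nabla G\rangle\ge-\psi^*(U)$. Integrate along almost every line of direction $(1,-U)$ and use continuity. This yields $G(\alpha,T)\ge G(0,T+\alpha U)-\alpha\psi^*(U)$.

**Step 4: $G\le V$.** Convexity of $\psi^*$ gives

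$$V(\alpha+\eta,T)\ge V(\alpha,T+\eta U)-\eta\psi^*(U).$$

Taking $U=0$ shows that $V$ is nondecreasing in $\alpha$. Since $\mathcal U$ is bounded and $\psi^*\ge0$, it follows that $V$ is Lipschitz.

Average translates of $V$ against a smooth kernel supported near the origin, inside the interior of $\mathbb R_+\times\mathcal K$. This gives a smooth $\tilde V$ with $|\tilde V-V|\le\varepsilon$ and

$$\partial_\alpha\tilde V\ge\langle U,\nabla\tilde V\rangle-\psi^*(U)\qquad\text{for all }U\in\mathcal U .$$

Put $R=\tilde V+\varepsilon\alpha+\varepsilon(\operatorname{tr}T+r\lambda\alpha)^2$. Since $\operatorname{tr}U\le r\lambda$,

$$\partial_\alpha R\ge\varepsilon+\sup_{U\in\mathcal U}\{\langle U,\nabla R\rangle-\psi^*(U)\}.\tag{15}$$

The function $G-R$ attains its maximum on $\mathbb R_+\times\mathcal K$. Suppose it does so at $(\alpha',T)$ with $\alpha'>0$. By maximality, (13) at that point remains true with $R$ in place of $G$. Letting $\alpha\uparrow\alpha'$ and $\eta\downarrow0$ contradicts (15).

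So the maximum is attained at $\alpha=0$, where $G-R\le\varepsilon$. Letting $\varepsilon\to0$ gives $G\le V$.

Thus $G=V$ almost surely, and (11) holds in probability. The variable $V_N(\alpha,T)$ is bounded. By (12) and the Lipschitz bound, $G_N(\alpha,T)$ is within $o(1)$ in $L^1$ of a bounded variable. So (11) holds in $L^1$. ∎

## Appendix E. Proof of Theorem 3

By bounded convergence, $\varphi(T)=\lim\mathbb E\varphi_S(NT)/N$. Hence (T3) gives $\varphi=\varphi^{**}$, and $\varphi^*(a)$ is finite only for $a\preceq I$. Exchanging two suprema in (11) shows that $G_N$ converges in $L^1$ to

$$V(\alpha,T)=\max_{a\in\mathcal K}\big\{\alpha\psi(a)+\tfrac12\langle T,a\rangle-\varphi^*(a)\big\}.\tag{16}$$

If $a^*$ is unique, compactness shows that the maximizers in (16) tend to $a^*$ as the parameters tend to $(\alpha,0)$. In particular $F'(\alpha)=\psi(a^*)$.

For $r=1$, $\psi$ is convex, $\psi(0)=0$, and $\psi(a)\ge D_1(a)>0$ for $a>0$. So $\psi$ is strictly increasing. Each maximizer $a$ gives a subgradient $\psi(a)$ of the convex function $F$. The maximizer is therefore unique wherever $F$ is differentiable, which is outside a countable set.

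**Step 1: negligible side information identifies $a^*$.** Fix $\eta>0$. By (7), there is $u\in[\eta,2\eta]$ with $\delta_{n,NuI}^2\le1/(\eta N)$.

Let $0\preceq B\preceq I$. Apply Lemma 2 with $j=i=n$ and increment $\eta NB$. Up to $o_{\mathbb P}(1)$, the quantity $\frac12\langle B,a_{n,NuI}\rangle$ lies between

$$\frac{V(\alpha,uI)-V(\alpha,uI-\eta B)}\eta\qquad\text{and}\qquad\frac{V(\alpha,uI+\eta B)-V(\alpha,uI)}\eta .$$

Both tend to $\frac12\langle B,a^*\rangle$ as $\eta\to0$. Finitely many such $B$ span the symmetric matrices. A diagonal argument thus gives $T_N=o(N)$ with

$$\delta_{n,T_N}\to0,\qquad a_{n,T_N}\to a^*\ \text{in probability}.$$

Write $\xi=\xi_{T_N}$ and $m=m_{n,T_N}$.

**Step 2: the side information does not help to forecast.** Let $\Delta_i(T)=\mathbb E\Lambda(i+1,T)-\mathbb E\Lambda(i,T)$. By (T2) it is nondecreasing in $i$. For both $T=0$ and $T=T_N$, we have $\mathbb E\Lambda(\lfloor\beta N\rfloor,T)/N\to F(\beta)$ for all $\beta$.

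Bounding an increment by the averages on either side gives $\Delta_{n+j}(T)\to F'(\alpha)=\psi(a^*)$ for every fixed $j$. This proves (a). It also shows that, for fixed $k$,

$$I(y_{n+1..n+k};\xi\mid y_{\le n})=\sum_{j<k}\big[\Delta_{n+j}(T_N)-\Delta_{n+j}(0)\big]\to0.\tag{17}$$

**Step 3: the frozen forecast is optimal.** As in Step 3 of Lemma 1, the projections $(O^\top y_{n+j})_{j\le k}$ converge in law to $((a^*)^{1/2}L_j+z_j)_{j\le k}$. By (9),

$$\mathbb E\log q_m(y_{n+1..n+k})\to D_k(a^*).$$

So the frozen forecast of the last $h$ cycles has limiting expected score $D_{w+h}(a^*)-D_w(a^*)$. The Bayes forecast given $(y_{\le n+w},\xi)$ has limiting score $h\psi(a^*)$. By Pinsker's inequality and (17), the expected total variation between the frozen forecast and the Bayes forecast *without* $\xi$ has limit superior at most

$$\Big(\tfrac12\big[h\psi(a^*)-D_{w+h}(a^*)+D_w(a^*)\big]\Big)^{1/2}.\tag{18}$$

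This tends to zero as $w\to\infty$, by (T2).

Finally, draw $\tilde\xi$ from the law of $\xi$ given $y_{\le n}$, and let $\hat m$ be $m$ computed from $\tilde\xi$. By (17), the laws of $(y_{\le n+w},\hat m)$ and $(y_{\le n+w},m)$ merge in total variation. This proves (b).

**Step 4: squared error.** The left side of (5) equals $\mathbb E|\mu|^2$, where $\mu=\mathbb E[y_{n+h}\mid y_{\le n}]$. Apply Step 3 with $n-w$ in place of $n$, and let $\mu_w$ be the mean of the frozen forecast of $y_{n+h}$.

Suppose two laws are at total variation distance $\tau$ and have second moments at most $M_1$ and $M_2$ in every unit direction. By Cauchy–Schwarz, their means differ by at most $\sqrt{2\tau(M_1+M_2)}$.

Here we may take $M_1=1+\mathbb E[|L_{n+h}|^2\mid y_{\le n}]$, which has mean $1+\lambda$. The corresponding $M_2$ is a continuous function of $m^\top m$ and the projections, so it converges in law to a variable of mean $1+\lambda$. By (18), $\mu-\mu_w\to0$ in probability as $N\to\infty$ and then $w\to\infty$.

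In the same iterated limit, $|\mu_w|^2$ converges in law to $\hat L_h^\top a^*\hat L_h$, by continuity and then martingale convergence. The variables $|\mu|^2\le\mathbb E[|L_{n+h}|^2\mid y_{\le n}]$ are uniformly integrable. This proves (c). ∎

## Appendix F. Proof of Theorem 4

**A mixture with small total loss.** Consider the countable family of $\mathbb R^r$-valued processes made of i.i.d. blocks, with finitely many rational values and rational probabilities. Use each as a Level law. Use each, scaled by $P^{-1/2}$, as a law for the rows of the Shape, and add the uniform Shape if $r=1$. Mix all pairs with fixed positive weights, and let $Q$ be the resulting law of the cycles.

Quantize the true Levels symbol by symbol to finitely many rational values, obtaining $\check L$. Do the same for the rows of $\sqrt P\,S$ in case 2, and put $\check S=S$ in case 1. We can arrange $\mathbb E|SL_i-\check S\check L_i|^2\le\varepsilon$.

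A stationary finite-valued process, over $n$ steps, is within divergence $\varepsilon n+O(1)$ of some member of the family. To see this, choose a block length whose entropy per symbol is within $\varepsilon/2$ of the entropy rate, and approximate the block law by a positive rational one.

The chain rule, applied to $(\check S,\check L)$ and then the data, gives

$$\mathrm{KL}\big(\mathrm{law}(y_{\le n})\,\|\,Q\big)\le\varepsilon(n+P)+\varepsilon n/2+O(1).$$

Since $\varepsilon$ is arbitrary, this divergence is $o(P)$. Let $\sigma_i$ be the expected score of $Q$'s forecast from $i$ cycles, and write $\Delta_i=\Delta_i(0)$. Then $\sum_{i<n}(\Delta_i-\sigma_i)=o(P)$, and every term is nonnegative.

**From total loss to the last forecast.** Let $K=\lfloor\sqrt n\rfloor$. For $3\le k\le K$, expert $k$ averages the forecasts that $Q$ makes from the most recent $i$ cycles, over $(1-2/k)n\le i<(1-1/k)n$. Every expert is defined at all times from $n-K$ on.

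By stationarity, concavity of the logarithm and (T2), a fixed expert $k$ has expected score at least $\Delta_{\lfloor(1-2/k)n\rfloor}-o(1)$.

For $0\le j<K$, weight the experts in proportion to their likelihoods on the last $j$ cycles, and take the weighted forecast. Our forecaster averages these $K$ forecasts.

By concavity and stationarity, its expected score is at least $1/K$ times the expected total score of a uniform Bayes mixture of the experts over $K$ consecutive cycles. This is at least the expected score of any one expert, minus $(\log K)/K$.

Suppose $F$ is differentiable at $\alpha$, which excludes countably many values. As in Step 2 of Appendix E, $\Delta_n\to F'(\alpha)$, and

$$\lim_{k\to\infty}\liminf_{P\to\infty}\Delta_{\lfloor(1-2/k)n\rfloor}=F'(\alpha).$$

So the score gap tends to zero. That gap is the expected KL divergence. ∎

## Appendix G. The Examples and Proof of Theorem 5

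**Assumption A.** By (10), it suffices to find the limit in probability of $\Lambda(0,NT)/N$.

For a uniform Shape, $|\sqrt{Pt}\,\xi_{Pt}|/P\to\sqrt{t^2+t}$. Laplace's method for one coordinate on the sphere gives

$$\varphi(t)=\max_{|u|<1}\Big\{u\sqrt{t^2+t}+\tfrac12\log(1-u^2)\Big\}-\frac t2=\tfrac12\big(t-\log(1+t)\big).$$

Its conjugate is as stated, and is infinite for $a\ge1$.

For an ergodic Shape, the claim is (T4).

For a library, the true template contributes $\exp(N(t/2-1)+o_{\mathbb P}(N))$ to the density. The other templates contribute a total of mean at most one. The negative part of the log density has mean at most one. Hence $\varphi(t)=(t/2-1)_+$.

**Proof of (a).** If $\alpha<\alpha_c$, then $a^*=0$ is the unique maximizer, and Theorem 3 applies. If $\alpha>\alpha_c$, then $F(\alpha)>0$. By (T2), $\Delta_n\ge\mathbb E\Lambda_n/n\to F(\alpha)/\alpha$.

**Proof of (b).** Let $R_w=(\rho_{i-j})_{i,j\le w}$. The centered Gaussian maximizes entropy for given second moments, so

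$$w\psi(a)\ge D_w(a)\ge\tfrac12\operatorname{tr}\big[aR_w-\log(I+aR_w)\big].$$

As $a\to0$, the right side is asymptotic to $a^2\operatorname{tr}R_w^2/4$, while $\varphi^*(a)\sim a^2/4$. Thus $\alpha_c\le w/\operatorname{tr}R_w^2$, which tends to $1/\sum_k\rho_k^2$.

For a centered Gaussian Level, the second inequality in the display is an equality. Since $x-\log(1+x)\le x^2/2$, we get $\psi(a)\le a^2\sum_k\rho_k^2/4$. Together with $\varphi^*(a)\ge a^2/4$, this gives the reverse bound.

**Proof of (c).** For a finite-valued quantization $\check L$ of the Level,

$$I(L_{1..w};x_{1..w})\le \mathrm{Ent}(\check L_{1..w})+\tfrac12aw\,\mathbb E(L_0-\check L_0)^2 ,$$

where $\mathrm{Ent}$ is Shannon entropy. The entropy rate of $\check L$ is at most $H$. Refining the quantization gives $\psi(a)\ge\lambda a/2-H$.

If $H=0$, let $a\to0$. Otherwise take $a=4H/\lambda\le1/2$. Then $\psi(a)\ge H$ and $\varphi^*(a)\le a^2/2$, so $\alpha_c\le8H/\lambda^2$.

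**Proof of (d).** For the first Level take

$$L_i=\sqrt{2\lambda}\cos2\pi(\theta+i\vartheta+i^2\omega),$$

with $\theta,\vartheta$ independent and uniform on $[0,1]$, and $\omega$ irrational. Its values are uncorrelated. It is a factor of an irrational skew shift, which is ergodic and has zero entropy. So $\alpha_c=0$ by (c). Moreover $\psi(a)=\lambda a/2$, which means $I(L_1;x_1\mid x_{\le0})=0$. The noisy past therefore determines $L_1$, and the known-Shape gain is positive.

For the second Level, concatenate independent blocks of 16 signs, each uniform subject to having product $+1$. Shift by a uniform phase and multiply by $\sqrt\lambda$. This process is stationary, ergodic and uncorrelated. Its known-Shape gain is positive because $\mathbb E[L_1x_0x_{-1}\cdots x_{-14}]>0$.

Let $t=\lambda a$. For one uniform sign observed at signal-to-noise ratio $t$, let $d(t)$ be the divergence from $\gamma$, and let $v(t)$ be the mean square of the posterior mean. By (T5), $d'=v/2$ and $v'\le1-v$. Hence $v\le1-e^{-t}$, and

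$$\frac{t^2}4-d(t)\ge\frac12\int_0^t(u-1+e^{-u})\,du\ge\frac{\min(t,1)^3}{16}.$$

The density of a noisy parity block relative to 16 independent noisy signs is $1+\prod_j\tanh(\sqrt t\,x_j)$. Its $\chi^2$ divergence is $v^{16}\le\min(t,1)^3$. The two laws have the same one-dimensional marginals, and the random phase does not affect rates. Therefore

$$16\,\psi(a)\le16\,d(t)+\min(t,1)^3\le4t^2 .$$

So $\psi(a)\le\lambda^2a^2/4\le\lambda^2\varphi^*(a)$, which gives $\alpha_c\ge1/\lambda^2$. Part (b) gives equality. ∎
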